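# A SHORT PROOF OF THE THREE REGIMES OF RECURSIVE SELF-IMPROVEMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A policy retrained on its own successes can get better at a task while getting worse at recovering from errors. Anonymous (2026) explain this with a theorem that describes three regimes: recursive data, fixed-teacher data, and mixed data. We give a simpler, self-contained proof of the whole theorem. We summarize the training data by two numbers, the *pulls* on nominal and recovery competence, in which the learning dynamics are symmetric. Under recursion, the ratio of the pulls decides the outcome, and erosion and sharpening follow from the same argument. Under a fixed teacher, each pull moves toward a fixed fraction of the other, so both vanish. Under mixing, the pulls add. The only analytic tool is the mean value theorem in one variable.

## 1 INTRODUCTION

Many self-improving agents collect rollouts, discard the failures, and imitate the rest. Anonymous (2026) report that this loop can destroy error recovery while task success rises, and they name the effect *silent erosion*. Their Theorem 1 analyzes it for a logistic policy. It gives a threshold and an exact rate for erosion, shows that the loss is transient under a fixed teacher, and determines how much external data prevents it.

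Their proof, the only one we know of, treats nominal and recovery behavior separately. It computes the filtered labels, expands and factors two logit updates, and runs one induction for erosion and another for sharpening. For the fixed teacher it turns to smooth optimization, and for mixed data it passes through an auxiliary threshold.

Two observations remove most of this work. First, the correct nominal action guarantees success, so filtering just divides its probability by the success rate. Second, once each gradient is measured along its unit feature direction, the two behaviors obey the same equation, so an argument for one also covers the other. Our contributions are:

- We prove all three parts of the theorem from the definitions, with the original thresholds, rate, and step-size range.
- We replace the Hessian bound and descent lemma of the fixed-teacher regime with a scalar comparison.
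- We show that the same comparison makes transience more precise: under a fixed teacher, once recovery stops falling, it rises forever.

## 2 THEORETICAL ANALYSIS

### 2.1 PRELIMINARIES

The model is that of Anonymous (2026). We write $\epsilon$ for their $\epsilon_n$, $J$ for their $\overline{\mathrm{SR}}$, and $m$ for their $m(\mathcal S_{\rm rec})$.

**Definition 1** (Nominal–recovery MDP)**.** *There are two actions, $a_{\rm nom}$ and $a_{\rm rec}$, and each episode contains one nominal decision. Choosing $a_{\rm nom}$ there leads to success. Choosing $a_{\rm rec}$ leads to the recovery region with probability $p>0$, and to success otherwise. In the recovery region, three consecutive choices of $a_{\rm rec}$ lead to success, and any choice of $a_{\rm nom}$ ends the episode in failure.*

**The Learner.** Let $\sigma(\ell)=1/(1+e^{-\ell})$, and let $\operatorname{logit}$ be its inverse. Fix nonzero feature vectors $\phi_n,\phi_r$ with cosine $c$ and norm ratio $\rho=\|\phi_n\|/\|\phi_r\|$, and put $\ell_n=\theta^\top\phi_n$ and $\ell_r=\theta^\top\phi_r$. The policy chooses $a_{\rm rec}$ with probability $\epsilon=\sigma(\ell_n)$ at the nominal decision and with probability $q=\sigma(\ell_r)$ at each recovery decision. Its *competences* are $u=1-\epsilon$ and $q$, and its success probability is $J$.

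Generation $g$ takes one gradient step of size $\eta>0$, with the data held fixed, on

$$\mathcal L(\theta)=w_n\,\mathrm{CE}(\epsilon,y_n)+w_r\,\mathrm{CE}(q,y_r),\qquad \mathrm{CE}(\sigma(\ell),y)=\log(1+e^\ell)-y\ell. \tag{1}$$

Here $w_n,w_r$ are the expected numbers of nominal and recovery decisions per training episode, and $y_n,y_r$ are the rates at which these decisions are labeled $a_{\rm rec}$. We write $\Delta$ for the change over one generation.

**Data Sources.** *Filtered data* are a teacher's episodes conditioned on success, and $m$ is the share of them that visit the recovery region. The teacher is either the current policy or the seed $\pi_0$. In the second case the weights and labels are constant, and we mark them with a superscript $0$.

*Mixed data* give weight $1-\alpha$ to the current policy's filtered data and weight $\alpha$ to demonstrations, of which a share $\gamma$ show recovery. With $\kappa=3$, the demonstrations contribute recovery weight $\beta=\alpha\gamma\kappa$ with label $1$ and nominal weight $\alpha(1-\gamma)$ with label $0$.

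### 2.2 TWO PULLS ON SHARED PARAMETERS

Appendix A contains the proofs of the statements below.

**Definition 2** (Pulls)**.** *The nominal and recovery pulls of a data source are*

$$N=\|\phi_n\|\,w_n(\epsilon-y_n),\qquad R=\|\phi_r\|\,w_r(y_r-q).$$

The cross-entropy in equation 1 has derivative $\sigma(\ell)-y$, so $\Delta\theta=\eta\,(R\,\phi_r/\|\phi_r\|-N\,\phi_n/\|\phi_n\|)$. Taking inner products with $-\phi_n$ and $\phi_r$ gives

$$\Delta\operatorname{logit}u=\eta\|\phi_n\|\,(N-cR),\qquad \Delta\operatorname{logit}q=\eta\|\phi_r\|\,(R-cN). \tag{2}$$

Thus *a competence rises exactly when its pull exceeds $c$ times the other pull*. The MDP enters only through the next proposition, in which

$$h(q)=\frac{3q^3}{1+q+q^2}=\frac{3}{q^{-1}+q^{-2}+q^{-3}}.$$

The second form shows that $h$ is strictly increasing.

**Proposition 1** (Pulls under the success filter)**.** *A policy's odds of failure are $\lambda:=(1-J)/J=p\epsilon(1-q^3)/J>0$. Its own filtered data have $w_n=1$, $w_r=3m>0$, $y_r=1$, and*

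$$N=\lambda\|\phi_n\|\,u,\qquad R=\lambda\|\phi_r\|\,h(q). \tag{3}$$

### 2.3 FROM TWO PULLS TO THREE REGIMES

**Theorem 1** (Three regimes; Anonymous, 2026)**.** *Assume $0<c<1$.*

*(i)* Filtered data from the current policy. *If $h(q_g)<u_gc\rho$, then $u_{g+1}>u_g$ and $q_{g+1}<q_g$, and the hypothesis holds again at $g+1$. So $u$ rises and $q$ falls at all later generations, and*

$$\ell_{r,g}-\ell_{r,g+1}=\eta\|\phi_r\|^2\,\frac{p\epsilon_g}{J_g}\,(1-q_g)(1+q_g+q_g^2)\,\big[u_gc\rho-h(q_g)\big]. \tag{4}$$

*If $h(q_g)>u_gc\rho$, then $q_{g+1}>q_g$. If $h(q_g)>u_g\rho/c$, then $q$ rises at every generation from $g$ on.*

*(ii)* Filtered data from a fixed teacher. *The loss is convex and does not depend on $g$. If $\eta\le 4/(\|\phi_n\|^2+w_r^0\|\phi_r\|^2)$, then $\epsilon_g\to y_n^0$ and $q_g\to1$. In particular, every loss of recovery competence is transient.*

*(iii)* Mixed data. *Let $w_g^{\rm eff}=(1-\alpha)\kappa m_g+\beta$. Then*

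$$\Delta\ell_r\ge0\iff w_g^{\rm eff}\ \ge\ (1-\alpha)\frac{p\epsilon_g}{J_g}(1+q_g+q_g^2)\,u_gc\rho+\alpha(1-\gamma)\frac{\epsilon_g\,c\rho}{1-q_g}. \tag{5}$$

The first two regimes differ in the sign of a feedback. Under recursion, each pull *increases* with its own competence, apart from the common factor $\lambda$, so a sufficiently large lead keeps growing. Under a fixed teacher, each pull *decreases* with its own competence, and both die out. Equation 5 is the inequality $R\ge cN$ written out.

## 3 COMPARISON WITH THE ORIGINAL PROOF

Both proofs use the cross-entropy gradient, the failure probability, and the idea that the erosion condition reproduces itself. Table 1 shows where they differ. The filter computation and parts (i) and (iii) become shorter. Part (ii) takes about as much space as before, but it no longer relies on a result from optimization.

Table 1: The steps of the two proofs.

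| Step | Anonymous (2026, Appendix C) | This paper |
|---|---|---|
| Filtered label | Sum two routes to success, subtract, and factor | $1-y_n=u/J$ |
| Monotonicity of $h$ | Differentiate a rational function | $h$ is the harmonic mean of $q,q^2,q^3$ |
| Part (i) | Factor two updates and run two inductions | One ratio, one induction, and symmetry |
| Part (ii) | Hessian bound, descent lemma, summability, linear independence | One scalar comparison and symmetry |
| Part (iii) | Derive a threshold for $\beta$, then convert it | Add the pulls |

## 4 RELATED WORK

The model and Theorem 1 are due to Anonymous (2026). The closest precedent for our viewpoint is the ray interference analysis of Schaul et al. (2019). They use the sign test of equation 2 in continuous time to locate winner-take-all regions, and they contrast on-policy with supervised learning by how gradient size depends on performance. Liu et al. (2025) use a similar symmetric coupling of two samples.

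Cloning successful rollouts is known to follow the gradient of $\log J$ (Davis & Recht, 2025; Russo, 2026). Anonymous (2026, Appendix C.7) verify this in their model, which gives another route to equation 3. Our proof of part (ii) adapts the small-gain principle of control theory (Zames, 1966), in the asymptotic form used by Sontag (2001). Ji & Telgarsky (2018) treat gradient descent on general fixed logistic losses. None of these results is assumed in our proofs.

## 5 CONCLUSION

All three regimes follow from one symmetric update rule. Recursion amplifies a large imbalance between the two pulls, a fixed teacher drives both to zero, and external data add to them. The proof concerns the idealized model only and has no bearing on the experimental claims of the original paper.

## AI USE STATEMENT

This paper, including its proofs, was written by a language model. The proofs have not been machine-checked.

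## A THEORY: AUXILIARY RESULTS AND PROOFS

### A.1 Auxiliary Results and Remarks

The proof of Theorem 1 consists of equation 2 and Sections A.2 and A.3. It does not use the two additions stated here.

The limit $q_g\to1$ does not by itself exclude infinitely many small decreases of $q$. The next result does.

**Proposition 2** (A single trough)**.** *Under the hypotheses of Theorem 1(ii), with training started at the seed, there is a finite $g^\star\ge0$ such that*

$$q_0>\dots>q_{g^\star}\le q_{g^\star+1}<q_{g^\star+2}<\cdots.$$

*Remark* 1 (Longer recovery paths). The proofs apply to any number $\kappa\ge1$ of recovery decisions. Replace $3$ by $\kappa$ and $1+q+q^2$ by $1+\dots+q^{\kappa-1}$, so that $h$ becomes the harmonic mean of $q,\dots,q^\kappa$.

### A.2 Proof of Proposition 1

An episode fails exactly when it enters the recovery region and does not complete it, so $1-J=p\epsilon(1-q^3)$. A successful episode has one nominal decision and either zero or three recovery decisions, the latter all labeled $a_{\rm rec}$. Hence $w_n=1$, $w_r=3m$, and $y_r=1$.

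Choosing $a_{\rm nom}$ at the nominal decision implies success, and so does completing a recovery. Conditioning on success therefore divides the probability of each event by $J$, giving $1-y_n=u/J$ and $m=p\epsilon q^3/J>0$. Thus

$$\epsilon-y_n=\frac uJ-u=\lambda u,\qquad w_r(1-q)=\lambda\,\frac{3q^3(1-q)}{1-q^3}=\lambda h(q).\qquad\square$$

### A.3 Proof of Theorem 1

**(i)** By equation 3, both pulls are positive and $R/N=h(q)/(\rho u)$. The three hypotheses therefore read $R<cN$, $R>cN$, and $N<cR$. Under the second, $q$ rises by equation 2.

If $R<cN$, then also $N>cR$, because $c<1$. So $q$ falls and $u$ rises. This lowers $h(q)/(\rho u)$, so $R<cN$ holds at the next generation, and by induction at all later ones. With the two behaviors exchanged, the same argument shows that $N<cR$ persists and makes $q$ rise at every generation. Finally,

$$-\Delta\ell_r=\eta\|\phi_r\|(cN-R)=\eta\|\phi_r\|^2\lambda\,[uc\rho-h(q)],$$

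which is equation 4.

**(ii)** The weights and labels are constant, so $\mathcal L$ is fixed. It is convex because $\log(1+e^\ell)$ is. Each pull is now a positive constant times the gap between a target in $[0,1]$ and its own competence:

$$N=\|\phi_n\|\big((1-y_n^0)-u\big),\qquad R=w_r^0\|\phi_r\|\,(1-q).$$

Since $0<\sigma'\le\frac14$, equation 2 and the mean value theorem give, at each generation,

$$\Delta N=t_n(cR-N),\qquad \Delta R=t_r(cN-R) \tag{6}$$

for some $0<t_n\le\eta\|\phi_n\|^2/4\le1$ and $0<t_r\le\eta w_r^0\|\phi_r\|^2/4\le1$. That is, each pull moves toward $c$ times the other without overshooting.

The pulls are bounded, so $M=\limsup_g\max(|N_g|,|R_g|)$ is finite. Suppose $M>0$, and choose $a,b$ with $cM<a<b<M$. From some generation on, $|cR|\le a$, so by equation 6 the pull $N$ can neither leave $[-b,b]$ nor jump over it.

Nor can $N$ stay above $b$. If it did, equation 2 would raise $\operatorname{logit}u$ by at least $\eta\|\phi_n\|(b-a)$ per generation, forcing $u\to1$ and $\lim N\le0$. Staying below $-b$ would likewise force $u\to0$ and $\lim N\ge0$. Hence eventually $|N|\le b$.

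By symmetry, eventually $|R|\le b$ too, which contradicts $b<M$. So $M=0$, which says that $\epsilon_g\to y_n^0$ and $q_g\to1$. Since every $q_k<1$, we have $q_g>q_k$ for all large $g$, so every loss is transient.

**(iii)** The gradient of a mixture is the weighted sum of the gradients of its parts, so the pulls add. By Proposition 1,

$$R=\|\phi_r\|\,w^{\rm eff}(1-q),\qquad N=\|\phi_n\|\big[(1-\alpha)\lambda u+\alpha(1-\gamma)\epsilon\big].$$

By equation 2, $\Delta\ell_r\ge0$ exactly when $R\ge cN$. Dividing by $\|\phi_r\|(1-q)$ gives equation 5, because $\lambda/(1-q)=p\epsilon(1+q+q^2)/J$. $\square$

### A.4 Proof of Proposition 2

At generation $0$ the learner is its own teacher, so $N_0>0$ by Proposition 1. Since $R>0$ always, equation 6 keeps $N$ positive.

By equation 2, $D=R-cN$ has the sign of $\Delta q$. Substituting $cR-N=cD-(1-c^2)N$ into equation 6 gives

$$D_{g+1}=(1-t_r-c^2t_n)\,D_g+c(1-c^2)\,t_nN_g.$$

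The step-size bound gives $t_n+t_r\le1$, so $D_g\ge0$ implies $D_{g+1}>0$. Because $q_g\to1$, some $D_g$ is nonnegative. Take $g^\star$ to be the first such generation. $\square$
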